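# Rare Jumps and Non-Convex Clients: The Worst Case of Constant-Step Local SGD Under Third-Order Smoothness and Hessian Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zindari, Luo and Stich stated a bound on the time-averaged suboptimality of Local SGD under unusually weak hypotheses. Only the global function is strongly convex and third-order smooth, the clients are merely smooth and similar, and the noise has only a bounded variance. We determine the worst case of this error up to absolute constants, for the best constant step size $\eta\le 1/(6L)$ and every noise moment $p\ge2$. We assume at least two clients, two local steps and 48 iterations, strong convexity $0\le\mu\le L/8$, and a positive Hessian Lipschitz constant $H$.

The stated bound turns out to be false. However small $H>0$ is, finite-variance noise can remove the whole speedup from $M$ identical clients. The missing term is negligible for all parameter values exactly when $p\ge 7/3$, whereas the standard third-order analyses assume $p=4$. For $p\ge7/3$, four of the eight drift terms in the stated bound can be deleted, as can its factors of $M$. The other four are tight for large numbers of rounds $R$. For $\mu=0$, allowing non-convex clients slows the worst-case rate from $R^{-2/3}$ to $R^{-1/2}$.

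## 1. Introduction

In Local SGD [8], $M$ clients each take $K$ stochastic gradient steps, average their models, and repeat this for $R$ rounds. On quadratics with a common Hessian, averaging commutes with the local steps, so infrequent communication costs nothing. It is natural to expect the same, approximately, on nearby problems.

Zindari, Luo and Stich [12] measure this nearness by the Lipschitz constant $H$ of the global Hessian and the dissimilarity $\delta$ of the clients' Hessians. They ask neither for convex clients nor for noise moments beyond the second. We show that each of these two freedoms has a price, and we compute it.

**Related Work.** Yuan and Ma [11] and Glasgow et al. [2] proved upper bounds under third-order smoothness for identical clients, assuming a fourth noise moment. Following Woodworth et al. [9], Glasgow et al. derive lower bounds from the bias of the local iterates. Their tight lower bound for Local SGD uses a discontinuous Hessian. Under third-order smoothness they give a lower bound on the bias of a single SGD run.

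For heterogeneous convex clients, Woodworth et al. [10] obtained drift terms of order $R^{-2/3}$. Patel et al. [5] refined these using $\delta$ and $H$; see also [4]. Their general convex bound has a $\delta$-term of order $R^{-1/2}$, and their strongly convex bound is faster than that of [12] but uses a different error criterion. The works [6, 7] bound gradient dissimilarity only at the optimum. The sharpest convex-case lower bounds we know are those of Patel et al. [6], which concern convex clients and do not involve $H$. We know of no earlier matching bounds for the class of [12].

**Our contribution.** We work with constant step sizes and the error criterion of [12], in the parameter range of Section 2.

- We prove upper and lower bounds for each step size (Theorem 1). After tuning, they match in every parameter (Corollary 2).
- We give a two-dimensional instance on which Theorem 1 of [12] fails by a factor of order $\sqrt M$ (Theorem 3).
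- We lower the moment assumption behind the convex third-order rate of [2, 11] from $4$ to $7/3$. For our criterion, no smaller exponent suffices.
- We show that the $R^{-1/2}$ term of [5] is attained once clients may be non-convex, even when their average is a one-dimensional quadratic.

## 2. Setting

We minimize $f=\frac1M\sum_m f_m$ over $\mathbb R^d$. All clients start at $x_0$ and update
$$x^m_{t+1}=x^m_t-\eta\big(\nabla f_m(x^m_t)+\xi^m_t\big).$$
Whenever $K$ divides $t+1$, the new iterates are replaced by their average. We write $T=KR$, $\bar x_t=\frac1M\sum_m x_t^m$ and $h_m=f_m-f$.

**Assumption 1 (Smoothness)** *Each $f_m$ is twice differentiable with an $L$-Lipschitz gradient.*

**Assumption 2 (Convex Average)** *The function $f$ is $\mu$-strongly convex, where $\mu=0$ is allowed. It has a minimizer $x^\star$ with $\|x_0-x^\star\|\le B$.*

**Assumption 3 (Lipschitz Hessian)** *For all $x,y$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|$.*

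**Assumption 4 (Bounded Noise Moment)** *Given the past, the $\xi_t^m$ are independent across clients, and the law of $\xi^m_t$ depends only on $m$ and $x_t^m$. This law has mean zero and satisfies $\mathbb E\|\xi_t^m\|^p\le\sigma^p$.*

**Assumption 5 (Gradient and Hessian Similarity)** *For all $m$ and $x$, $\|\nabla h_m(x)\|\le\zeta$ and $\|\nabla^2h_m(x)\|\le\delta$.*

The setting of [12, Theorem 1] is $p=2$ and $\mu>0$, with $\zeta=\bar\zeta$ and $\delta=\delta_h$. The choice of matrix norm does not matter here. Our upper bounds need only the operator norm, and our examples satisfy the Frobenius-norm conditions of [12].

Throughout, we assume
$$M,K\ge2,\quad T\ge48,\quad 0\le\mu\le L/8,\quad 0\le \delta\le2L,\quad H,B>0,\quad p\ge2 .$$
The error criterion of [12] is
$$\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(\bar x_t)-f(x^\star)\big].$$
Let $W_p(\eta)$ be its supremum over all instances satisfying Assumptions 1–5. Then
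$$W_p^\star=\inf_{0<\eta\le1/(6L)}W_p(\eta)$$
is the best guarantee available when the step size is chosen from the problem parameters. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes such a constant.

## 3. Convergence Rates

Two informal examples explain the new effects. The proofs are in Appendix A.

**Identical clients with rare jumps:** Let $f$ have curvature $\kappa$ within distance $\rho$ of its minimizer and be almost linear farther out. Increasing $\rho$ makes $H\approx\kappa/\rho$ as small as we like. A variance bound still permits jumps of length $M\rho$, provided they are rare. One such jump moves the average by $\rho$. The client then returns at speed only $\kappa\rho$, which takes about $M$ times longer than on a quadratic. This delay cancels the factor $1/M$ gained by averaging.

**Non-convex clients with a quadratic average:** Near some point, let two clients differ from $f$ by slopes $\pm\zeta$ and curvatures $\pm\delta$. After a short local time $\tau$, their average has drifted by about $\delta\zeta\tau^2$. This drift can hold the method still against a slope $\delta\zeta\tau$ of $f$. Convex clients would force $f$ to have curvature at least $\delta$ there. Without client convexity, $f$ may be much flatter and its minimizer much farther away.

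To state the result, define
$$\tau=\min\{\eta K,1/\mu\},\qquad \lambda=\max\{\mu,1/(\eta T)\},\qquad v=\eta\tau\sigma^2,\qquad s^2=v+\tau^2\zeta^2,$$
$$\beta=\min\{\zeta,\delta s\},\qquad G=\max\{1,\min\{M,L\tau\}\}.$$

**Theorem 1** *Let $8/(LT)\le\eta\le1/(6L)$, and put*
$$U_p(\eta)=\frac{B^2}{\eta T}+\frac{\eta\sigma^2}{M}+\frac{\beta^2}{\lambda}+Q+J_p, \tag{1}$$
$$Q=\min\Big\{\frac{H^2s^4}{\lambda},\,Ls^2,\,\frac{s^2}{\tau}\Big\},\qquad J_p=\frac{\eta\sigma^2G}{M}\min\Big\{1,\frac{\eta\sigma H\tau}{G^2}\Big\}^{p-2}.$$
*Then $W_p(\eta)\lesssim U_p(\eta)$. The reverse inequality holds after replacing $\beta^2/\lambda$ by $\min\{\beta^2/\lambda,\beta B,LB^2\}$, using instances of dimension at most two. In particular, $W_p(\eta)\asymp U_p(\eta)$ whenever $\beta\le\lambda B$.*

The term $J_p$ is the cost of rare jumps. At $p=2$ it does not depend on $H$ at all.

The side condition $\beta\le\lambda B$ disappears once $\eta$ is tuned. Let $\nu^2=\zeta^2+\sigma^2/K$, and set
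$$E_p=0\ \text{ for }p\ge\tfrac73,\qquad E_2=\min\Big\{\frac{\sigma B}{\sqrt{T}},\Big(\frac{L\sigma^2B^4}{MKR^2}\Big)^{1/3}\Big\}.$$

**Corollary 2 (Tuned Step Size)**

*(a) For every $p\ge2$, $W_p^\star\asymp\min\{LB^2,\min_\eta U_p(\eta)\}$, where $\eta$ ranges over $[8/(LT),1/(6L)]$.*

*(b) Let $\mu>0$, and let $p=2$ or $p\ge7/3$. Then*
$$W_p^\star\lesssim\frac{LB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\Big(\frac{\delta^2\nu^2B^4}{\mu R^2}\Big)^{1/3}+\Big(\frac{H^2\nu^4B^8}{\mu R^4}\Big)^{1/5}+E_p. \tag{2}$$
*If $p\ge7/3$ and $\zeta>0$, the reverse inequality holds for all $R\ge R_0(L,\mu,H,\delta,\zeta,\nu,B)$, uniformly in $M$.*

*(c) Let $\mu=0$, and let $p=2$ or $p\ge7/3$. Then, up to absolute constants, $W_p^\star$ is the smaller of $LB^2$ and*
$$\frac{LB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\min\Big\{\zeta B,\sqrt{\frac{\delta\nu B^3}{R}}\Big\}+\min\Big\{\frac{\nu B}{\sqrt R},\Big(\frac{\min\{L,HB\}\nu^2B^4}{R^2}\Big)^{1/3}\Big\}+E_p. \tag{3}$$

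Bound (2) repairs [12, Theorem 1]. It keeps the four drift terms of that theorem which contain $\mu$, without their factors of $M$. It drops the other four and adds $E_2$.

For $\sigma=0$ and $L=\delta=\zeta=B=1$, formula (3) is of order $R^{-1/2}$. With convex clients, the analysis of [10] gives $O(R^{-2/3})$. Client convexity therefore changes the exponent.

The next theorem shows that the jump term cannot be omitted.

**Theorem 3**

*(a) Fix $M\ge2$, $R\ge1$ and $H>0$. Let $K=64M^2R$, $L=B=\sigma=1$, $\mu=1/K$ and $p=2$. There is one instance in $\mathbb R^2$, with identical clients and additive noise, such that for every $\eta\in(0,1/6]$,*
$$\min\big\{\mathrm{Err},\ \mathbb E[f(\bar x_T)-f(x^\star)]\big\}\ge\frac{1}{160\sqrt T}.$$

*(b) Let $\mu=\delta=\zeta=0$. The bound*
$$W_p^\star\le C_p\Big(\frac{LB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\Big(\frac{H\sigma^2B^5}{KR^2}\Big)^{1/3}\Big) \tag{4}$$
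*holds for all values of the other parameters, with $C_p$ depending only on $p$, if and only if $p\ge7/3$.*

On the instance in (a), with $H$ small enough, [12, Theorem 1] asserts $\mathrm{Err}\lesssim1/\sqrt{MT}$. That theorem is therefore false for large $M$. The gap in its proof is that Lemma 14 there bounds the consensus error only in expectation, but is applied to the square of that error. The quadratic results of [12], where $H=0$, are unaffected.

## 4. Conclusion

We determined how far the guarantee of [12] can be improved for its algorithm, problem class and error criterion. With only a variance bound, almost quadratic problems can behave very differently from quadratic ones, and $7/3$ moments are exactly enough to restore the usual rate.

By convexity, our upper bounds also hold for the output $\frac1T\sum_t\bar x_t$. We do not claim the matching lower bounds for averaged outputs, step-size schedules or server step sizes, each of which may do better. One of our constructions, for the $\delta\sigma$ term, uses state-dependent noise. We have not determined that term for additive noise.

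## Appendix A. Proofs

Table 1: Derived quantities.

| Symbol | Meaning |
|---|---|
| $\tau$ | Time over which the clients separate |
| $\lambda$ | Effective strong convexity over $T$ steps |
| $v$, $s^2$ | Squared spread of the clients due to noise, and in total |
| $\beta$ | Gradient bias caused by the $h_m$ |
| $G$ | Largest factor by which a jump's cost is amplified |
| $\Xi_t$ | Consensus error $\frac1M\sum_m\lVert x_t^m-\bar x_t\rVert^2$ |
| $D_y(w)$ | $f(y+w)-f(y)-\langle\nabla f(y),w\rangle$ |

For $\eta$ as in Theorem 1, we have
$$\tau\ge2\eta,\qquad \lambda\tau\le1\le\lambda\eta T,\qquad \lambda\le L/8,\qquad \eta(\lambda-\mu)\le1/T.$$
Write $f^\star=f(x^\star)$. When working within a round, we condition on its starting point and index its iterates by $k=0,\dots,K$, with $x_K^m$ taken before averaging. Let $y_k$ and $y_k^m$ be noiseless gradient descent on $f$ and on $f_m$ from that starting point.

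The first two lemmas are standard (compare [10]).

**Lemma 4** *Within a round, $\mathbb E\|x_k^m-y_k\|^2\le6s^2$ and $\|y_k^m-y_k\|^2\le6s^2$. Consequently,*
$$\mathbb E\,\Xi_t\le6s^2,\qquad \mathbb E\Big\|\frac1M\sum_m\nabla h_m(x_t^m)\Big\|^2\le6\beta^2.$$

**Proof** A gradient step on $f$ is $(1-\eta\mu)$-Lipschitz. By Young's inequality, $a_k=\mathbb E\|x_k^m-y_k\|^2$ satisfies
$$a_{k+1}\le(1+\eta/\tau)(1-\eta\mu)^2a_k+2\eta s^2/\tau.$$
The multiplier is at most $1+1/K$ if $\tau=\eta K$, and at most $1-\eta/\tau$ if $\tau=1/\mu$. In both cases $a_k\le2es^2\le6s^2$. The same argument applies to $y_k^m$.

The mean minimizes average squared distance, which gives the bound on $\Xi_t$. Finally, $\sum_m\nabla h_m(\bar x_t)=0$, so the last squared norm is at most $\min\{\zeta^2,\delta^2\Xi_t\}$. ∎

**Lemma 5** *If nonnegative numbers satisfy $V_{t+1}\le(1+1/T)V_t-\eta F_t+a_t$ for $t<T$, then $\sum_{t<T}\eta F_t\le e\,(V_0+\sum_{t<T}a_t)$.*

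**Proof** Divide by $(1+1/T)^{t+1}$ and sum. ∎

**Lemma 6** *If $G=1$, then $J_p\le\eta\sigma^2/M$. If $G>1$, then $J_p\le\min\{Ls^2,s^2/\tau\}$. If $p\ge7/3$, then $J_p\le\eta\sigma^2/M+Q$.*

**Proof** The first two claims follow from $J_p\le\eta\sigma^2G/M$. For the third, assume $G>1$, so that $G\le L\tau\le\tau/\eta$. Then $y:=H\tau\sqrt v\ge\eta\sigma H\tau\sqrt G$, and
$$J_p\le\frac{\eta\sigma^2G}{M}\big(yG^{-5/2}\big)^{1/3}\le\eta\sigma^2M^{-5/6}(y^2)^{1/6}\le\frac{\eta\sigma^2}{M}+\eta\sigma^2y^2.$$
The last term equals $\tau H^2v^2\le H^2s^4/\lambda$. Combine this with the second claim. ∎

The next two lemmas take the place of the usual fourth-moment estimate.

**Lemma 7** *Suppose $\delta\tau\le1/40$ or $\tau\zeta\le\sqrt v$. Let $\gamma:[0,\infty)\to[1,\infty)$ be bounded, continuous, piecewise smooth and nondecreasing, with $\gamma(r)/\sqrt r$ nonincreasing. For one client in one round, put*
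$$w_k=x_k^m-y_k^m,\qquad r_k=\|w_k\|,\qquad \Delta_k=\langle\nabla f(x_k^m)-\nabla f(y_k^m),w_k\rangle.$$
*Let $S=\gamma(\sqrt v)\sigma^2+\sup\mathbb E[\gamma(\eta\|\xi\|)\|\xi\|^2]$, with the supremum over the noise laws of the instance. Then*
$$\max_{k\le K}\mathbb E[\gamma(r_k)r_k^2]\lesssim\eta\tau S,\qquad \frac1K\sum_{k<K}\mathbb E[\gamma(r_k)\Delta_k]\lesssim\eta S.$$
*In particular, taking $\gamma\equiv1$ gives $\mathbb E r_k^2\lesssim v$.*

**Proof** Let $\Phi(w)=\int_0^{\|w\|}r\gamma(r)\,dr$. At $r=\|w\|$ we have $\frac25\gamma(r)r^2\le\Phi(w)\le\frac12\gamma(r)r^2$ and $\nabla\Phi(w)=\gamma(r)w$. Since $0\le r\gamma'\le\gamma/2$,
$$\Phi(w+u)\le\Phi(w)+\gamma(r)\langle w,u\rangle+\tfrac34\gamma(r+\|u\|)\|u\|^2. \tag{5}$$

Drop the index $k$. The noiseless part of the step is $u=-\eta(g+g')$, where
$$g=\nabla f(x^m)-\nabla f(y^m),\qquad g'=\nabla h_m(x^m)-\nabla h_m(y^m).$$
Smoothness of $f_m$ gives $\|u\|\le r/6$, so $\gamma(r+\|u\|)\le\frac43\gamma(r)$. We also have $\|g\|^2\le L\Delta$ and $\|g'\|\le2Lr$. Hence (5) gives
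$$\Phi(w+u)\le\Phi(w)-\eta\gamma(r)\big(\tfrac23\Delta-2r\|g'\|\big).$$
Apply (5) again to add the noise. Since $\gamma$ is subadditive, this raises the expectation by at most $\eta\gamma(r)v/\tau+\eta^2S$.

The hypothesis implies $\|g'\|\le(r/40+2\sqrt v)/\tau$. For $r\ge100\sqrt v$, it follows that $2r\|g'\|+v/\tau\le r^2/(10\tau)$. For smaller $r$, we have $\gamma(r)(2r\|g'\|+v/\tau)\lesssim\gamma(\sqrt v)v/\tau\le\eta S$. Therefore
$$\mathbb E\Phi(w_{k+1})\le\mathbb E\Phi(w_k)-\frac{2\eta}3\mathbb E[\gamma(r_k)\Delta_k]+\frac{\eta}{10\tau}\mathbb E[\gamma(r_k)r_k^2]+C\eta^2S. \tag{6}$$

If $\tau=\eta K$, the right side is at most $(1+1/K)\mathbb E\Phi(w_k)+C\eta^2S$. If $\tau=1/\mu$, then $\Delta_k\ge r_k^2/\tau$, and the right side is at most $(1-\eta/\tau)\mathbb E\Phi(w_k)+C\eta^2S$. Since $w_0=0$, both cases give $\mathbb E\Phi(w_k)\lesssim\eta\tau S$. This is the first claim, and summing (6) gives the second. ∎

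**Lemma 8** *Let $\gamma(r)=\max\{1,\min\{G,\sqrt{H\tau r}\}\}$. For all $y,w$, with $r=\|w\|$,*
$$M^2D_y(w/M)\le\gamma(r)\big(D_y(w)+r^2/\tau\big).$$

**Proof** For $a\ge1$, Taylor's theorem gives $|a^2D_y(w/a)-\frac12w^\top\nabla^2f(y)w|\le Hr^3/(6a)$, and convexity gives $D_y(w/a)\le D_y(w)/a$. So for $1\le a\le M$,
$$M^2D_y(w/M)\le aD_y(w)+\frac{Hr^3}{3a}.$$
If $\sqrt{H\tau r}\le G$, take $a=\gamma(r)$ and use $H\tau r\le a^2$. Otherwise $\gamma(r)=G$, and either $G=M$ or $G\ge L\tau$. In the first case use $M^2D_y(w/M)\le MD_y(w)$. In the second use $M^2D_y(w/M)\le Lr^2/2$. ∎

The remaining two lemmas serve the lower bounds.

**Lemma 9** *Let $a_0=0$ and $a_{t+1}=(1-\eta\lambda)a_t+\eta b_t$. Put $\omega_t=(T-1-t)/T^2\le1/T$. Then*
$$\sum_{t<T}\omega_tb_t\le\frac{2\lambda}T\sum_{t<T}|a_t|.$$
*Any set of at least $T/2$ indices $t<T$ has total weight at least $1/10$.*

**Proof** Summation by parts gives $\sum_{t<T}a_t=\eta T^2\sum_{t<T}\omega_t(b_t-\lambda a_t)$. The first claim follows from $1/(\eta T)\le\lambda$. The weight of the set is at least $\frac{T}{4}(\frac T2-1)/T^2\ge1/10$. ∎

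Our examples use the smoothed Huber function
$$\psi(r)=\tfrac34r^2-\tfrac18r^4\quad(0\le r\le1),\qquad \psi(r)=r-\tfrac38\quad(r\ge1).$$
It satisfies $0\le\psi'\le1$ and $0\le\psi''\le3/2$, and $\psi''$ is 3-Lipschitz. On $[0,1]$ we have $\psi(r)\ge\frac58r^2$.

**Lemma 10** *On $\mathbb R$, let every client have $f(x)=\frac\mu2x^2+\kappa\rho^2\psi(|x|/\rho)$. Let the noise be $\pm A$ with probability $q/2$ each, and zero otherwise. Suppose an integer $n\ge1$ satisfies*
$$n\eta\mu\le\tfrac12,\qquad 4n\kappa\rho\le A,\qquad Mnq\le\tfrac12.$$
*If steps $t-n,\dots,t-1$ belong to one round, then $\Pr\big(|\bar x_t|\ge\eta A/(4M)\big)\ge Mnq/4$.*

**Proof** Condition on the state at time $t-n$. With probability $Mnq(1-q)^{Mn-1}\ge Mnq/2$, exactly one of the next $Mn$ noise draws is nonzero. Pair these outcomes by flipping the sign of that draw.

Within a pair, only one client differs. Its two copies are $2\eta A$ apart just after the jump. Each later step turns a separation $z$ into at least $(1-\eta\mu)z-2\eta\kappa\rho$. The final separation is thus at least $\eta A-2n\eta\kappa\rho\ge\eta A/2$. The two values of $\bar x_t$ differ by at least $\eta A/(2M)$, so one of them has the required size. ∎

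### A.1. Proof of Theorem 1: Upper Bound

We prove one estimate for each entry of $Q$. The first two adapt the single-machine and consensus arguments of [6, 9, 10] to non-convex clients. Let $F_t=\mathbb Ef(\bar x_t)-f^\star$ and $\bar h_t=\frac1M\sum_m\nabla h_m(x_t^m)$. We use $\|\nabla f\|^2\le2L(f-f^\star)$ and $2|\langle a,b\rangle|\le\lambda\|a\|^2+\|b\|^2/\lambda$ throughout.

**The entry $s^2/\tau$.** Let $V_t=\frac1M\sum_m\mathbb E\|x_t^m-x^\star\|^2$, which averaging cannot increase. After one local step from $x$, the expected squared distance to $x^\star$ is at most
$$(1-\eta\mu)\|x-x^\star\|^2-\eta(f(x)-f^\star)-2\eta\langle\nabla h_m(x),x-x^\star\rangle+2\eta^2\zeta^2+\eta^2\sigma^2.$$
The client average of the inner product is within $\zeta\sqrt{\Xi_t}$ of $\langle\bar h_t,\bar x_t-x^\star\rangle$. Each of $\zeta s$, $\eta\zeta^2$ and $\eta\sigma^2$ is at most $s^2/\tau$. Lemma 4 and convexity therefore give
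$$V_{t+1}\le(1+1/T)V_t-\eta F_t+C\eta(\beta^2/\lambda+s^2/\tau).$$
By Lemma 5,
$$\mathrm{Err}\lesssim\frac{B^2}{\eta T}+\frac{\beta^2}\lambda+\frac{s^2}\tau. \tag{7}$$

**The entry $Ls^2$.** Let $V_t=\mathbb E\|\bar x_t-x^\star\|^2$ and $g=\frac1M\sum_m\nabla f(x_t^m)$. Strong convexity and smoothness at each $x_t^m$ give
$$\langle g,\bar x_t-x^\star\rangle\ge f(\bar x_t)-f^\star+\tfrac\mu2\|\bar x_t-x^\star\|^2-\tfrac L2\Xi_t,\qquad \|g\|^2\le2L\big(f(\bar x_t)-f^\star+\tfrac L2\Xi_t\big).$$
The average moves by $-\eta(g+\bar h_t)$ plus centered noise of variance at most $\eta^2\sigma^2/M$. Hence
$$V_{t+1}\le(1+1/T)V_t-\eta F_t+C\eta(\eta\sigma^2/M+\beta^2/\lambda+Ls^2),$$
and Lemma 5 gives
$$\mathrm{Err}\lesssim\frac{B^2}{\eta T}+\frac{\eta\sigma^2}M+\frac{\beta^2}\lambda+Ls^2. \tag{8}$$

**The entry $H^2s^4/\lambda$.** If $\delta\tau>1/40$ and $\tau\zeta>\sqrt v$, then $\beta\ge\zeta/40$ and $s^2/\tau\le2\tau\zeta^2\lesssim\beta^2/\lambda$. In that case (7) already proves the upper bound. So assume the hypothesis of Lemma 7.

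Within a round, let $z_k=\mathbb E\bar x_k$ be the conditional mean. Expand $\nabla f(x_k^m)$ around $z_k$. The linear terms vanish after averaging over clients and noise, so Lemma 4 gives
$$z_{k+1}=z_k-\eta(\nabla f(z_k)+e_k),\qquad \|e_k\|\le3Hs^2+\sqrt6\,\beta.$$
It follows that
$$\|z_{k+1}-x^\star\|^2\le(1+1/T)\|z_k-x^\star\|^2-\eta(f(z_k)-f^\star)+C\eta(\beta^2+H^2s^4)/\lambda.$$
The clients are conditionally independent. By Lemma 7, the next starting point thus satisfies $\mathbb E\|\bar x_K-x^\star\|^2\le\|z_K-x^\star\|^2+Cv/M$. Concatenate the rounds and apply Lemma 5, using $Rv/(\eta T)\le\eta\sigma^2$. This gives
$$\frac1T\sum_{t<T}\mathbb E[f(z_t)-f^\star]\lesssim\frac{B^2}{\eta T}+\frac{\eta\sigma^2}M+\frac{\beta^2+H^2s^4}\lambda. \tag{9}$$

It remains to bound $\mathbb Ef(\bar x_k)-f(z_k)$. We replace the clients by their means one at a time, as in Lindeberg's method. Drop $k$ and put
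$$w^m=x^m-y^m,\qquad Y_m=\frac1M\Big(\sum_{j<m}x^j+y^m+\sum_{j>m}\mathbb Ex^j\Big).$$
Since $Y_m$ is independent of $w^m$ and $D\ge0$,
$$\mathbb Ef(\bar x)-f(z)=\sum_m\mathbb E\Big[f\Big(Y_m+\frac{w^m}M\Big)-f\Big(Y_m+\frac{\mathbb Ew^m}M\Big)\Big]\le\sum_m\mathbb E\,D_{Y_m}\Big(\frac{w^m}M\Big).$$

Assumption 3 gives $D_Y(u)\le D_y(u)+\frac H2\|Y-y\|\|u\|^2$, and Lemma 4 gives $\mathbb E\|Y_m-y^m\|\lesssim s$. By independence, moving every base point from $Y_m$ to $y^m$ costs $O(Hsv/M)$ in total. Convexity gives $D_{y^m}(w^m)\le\Delta_k$. Applying Lemma 8, and then Lemma 7 with the same $\gamma$, we obtain
$$\frac1K\sum_{k<K}\big(\mathbb Ef(\bar x_k)-f(z_k)\big)\lesssim\frac{\eta S+Hsv}M. \tag{10}$$

To bound the right side, note that $\gamma(\sqrt v)\le2+H\tau\sqrt v$. Hence
$$\eta\gamma(\sqrt v)\sigma^2\le2\eta\sigma^2+Hsv,\qquad Hsv\le v/\tau+\tau H^2s^2v\le\eta\sigma^2+H^2s^4/\lambda.$$
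For $p\le5/2$ we have $\gamma(r)\le1+G\min\{1,(H\tau r/G^2)^{p-2}\}$, so Assumption 4 gives
$$\frac\eta M\,\mathbb E\big[\gamma(\eta\|\xi\|)\|\xi\|^2\big]\le\frac{\eta\sigma^2}M+J_p.$$
Thus (10) is $O(\eta\sigma^2/M+J_p+H^2s^4/\lambda)$. Add this to (9), and take the best of the result, (7) and (8). This proves the upper bound for $p\le5/2$.

For larger $p$, Assumption 4 also holds with exponent $5/2$, and Lemma 6 absorbs $J_{5/2}$. ∎

### A.2. Proof of Theorem 1: Lower Bound

Since $W_p(\eta)$ is a supremum, we may use a separate instance for each term, and we may skip terms that vanish. Except in the last construction, the noise is bounded by $\sigma$ and is therefore admissible for every $p$.

Let $n=\lfloor\tau/(2\eta)\rfloor$, so that $1\le n\le K/2$ and $\tau/4\le n\eta\le\tau/2$. Call $t$ *late* if $t\bmod K\ge n$. At least half of the indices are late.

Give $\lfloor M/2\rfloor$ clients the sign $c_m=1$ and as many the sign $c_m=-1$. These *active* clients form a fraction $\alpha\ge2/3$ of all clients. A leftover client gets $c_m=0$.

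**The first two terms.** Take $f_m=Lx^2/2$, $x_0=B$ and symmetric noise $\pm\sigma$. Then
$$\mathbb E\bar x_t^2=(1-\eta L)^{2t}B^2+\frac{\eta^2\sigma^2}M\sum_{j<t}(1-\eta L)^{2j}.$$
For every $\eta\le1/(6L)$, this gives
$$\mathrm{Err}\gtrsim\min\{LB^2,B^2/(\eta T)\}. \tag{11}$$
When $\eta LT\ge8$, it also gives $\mathrm{Err}\gtrsim\eta\sigma^2/M$.

**The term $Q$.** We create an iterate bias as in [2, 9], but let spread in one coordinate push on another. The function $N(y)=\psi(\|y\|)$ on $\mathbb R^2$ has Hessian
$$\tfrac{3-\|y\|^2}2I-yy^\top\quad(\|y\|\le1),\qquad \frac I{\|y\|}-\frac{yy^\top}{\|y\|^3}\quad(\|y\|\ge1).$$
This Hessian lies between $0$ and $\frac32I$, and it is Lipschitz with an absolute constant $C_N$.

Put $b=\sqrt{\lambda Q}$ and $\Lambda=\min\{L,1/\tau\}\ge\lambda$. Choose a large absolute constant $C_1$ and then a small one $\varepsilon$, and set
$$\rho=C_1\max\{s,b/\lambda\},\qquad \kappa=\varepsilon b\rho/s^2,$$
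$$f(w,u)=\frac\lambda2(w^2+u^2)+\kappa\rho^2\Big[N\Big(2+\frac w\rho,\frac u\rho\Big)-\frac w\rho\Big].$$
From $b^2\le\lambda\Lambda s^2$ we get $\kappa\le\varepsilon C_1\Lambda\le\Lambda/2$, so $f$ is $L$-smooth. From $b\le Hs^2$ we get $C_N\kappa/\rho\le H$. The function is $\lambda$-strongly convex with minimizer $0$, and we start there.

Its partial derivatives have the form
$$\partial_uf=a(w,u)\,u,\qquad \partial_wf=\lambda w-\kappa\rho\,\theta,$$
where $0\le a\le\min\{L,2/\tau\}$ and $\theta=1-\partial_1N\ge0$. If $|w|\le\rho$, then $\theta\ge1-3/\sqrt{9+u^2/\rho^2}\ge\min\{u^2/\rho^2,1\}/20$. So at every point,
$$\kappa\rho\,\theta\ge\frac{\varepsilon b}{20}\Big(\min\{u^2/s^2,1\}-\mathbf 1\{|w|>\rho\}\Big). \tag{12}$$

We next arrange that $\mathbb E\min\{(u_t^m)^2/s^2,1\}\ge c_0$ for active $m$ and late $t$, where $c_0>0$ does not depend on $C_1$ or $\varepsilon$.

*If $\tau\zeta\ge\sqrt v$,* take $f_m=f+c_m\zeta u$ and no noise. By symmetry, every round starts with $u=0$. An active client has $|u_{k+1}|\ge(1-2\eta/\tau)|u_k|+\eta\zeta$. For $k\ge n$, this gives $|u_k|\ge(1-e^{-1/2})\tau\zeta/2\gtrsim s$.

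*If $\tau\zeta<\sqrt v$,* take $f_m=f$ and symmetric noise $(0,\pm\sigma)$. Let $P_k=\mathbb Ee^{-u_k^2/(4v)}$, $d^2=\eta/(4\tau)$ and $\chi=e^{-6\eta/\tau}$. We have
$$\tfrac12\big(e^{-(x+d)^2}+e^{-(x-d)^2}\big)\le e^{-d^2-(1-2d^2)x^2},\qquad (1-2d^2)(1-\eta a)^2\ge\chi.$$
Jensen's inequality then gives $P_{k+1}\le e^{-d^2}P_k^\chi$. For $k\ge n$, it follows that $-\log P_k\ge nd^2\chi^n\ge e^{-3}/16$. This suffices, because $\min\{u^2/s^2,1\}\ge1-e^{-u^2/(4v)}$.

Let $X^2=\frac1T\sum_t\mathbb E\bar w_t^2$, so that $\mathrm{Err}\ge\lambda X^2/2$. If $X\ge b/\lambda$, we are done. Otherwise, Lemma 4 and Markov's inequality bound the average of $\Pr(|w_t^m|>\rho)$ over $t$ and $m$ by $(X^2+6s^2)/\rho^2\le7/C_1^2$. Apply Lemma 9 to $\mathbb E\bar w_t$ and use (12):
$$2\lambda X\ge\frac{\varepsilon b}{20}\Big(\frac{\alpha c_0}{10}-\frac7{C_1^2}\Big)\gtrsim b.$$
Hence $\mathrm{Err}\gtrsim b^2/\lambda=Q$.

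**The $\beta$ term when $\tau\zeta\ge\sqrt v$.** We localize the fixed-point bias known for quadratic clients [1, 3]. Put
$$d=\tfrac18\min\{\delta,1/\tau\},\qquad b=\frac{\zeta d\tau}{720},\qquad a=\min\Big\{\frac L8,\frac1\tau,\max\Big\{\lambda,\frac\beta B\Big\}\Big\}\ge\lambda.$$
Then $b\le\beta\lesssim b$. Take $f=ax^2/2$, $x_0=\min\{B,b/a\}$, no noise, and $h_m=c_mh$, where
$$h'(x)=\zeta/2+d(x-x_0)\qquad\text{for }|x-x_0|\le\zeta/(4d).$$
Extend $h$ smoothly with $|h'|\le\zeta$ and $|h''|\le d$. The clients are $L$-smooth because $a+d\le L$.

Let $\Gamma_k(z)=\eta\sum_{j<k}(1-\eta z)^j$. For $|z-a|\le d$ and $k\le K$, we have $\Gamma_k(z)\le2\tau$. Indeed, if $\tau=\eta K$, then $(1+\eta d)^K\le2$, and if $\tau=1/\mu$, then $z\ge1/(2\tau)$. By induction, a client started at $x_0$ stays within $2\zeta\tau\le\zeta/(4d)$ of it and satisfies
$$x_k^m-x_0=-(ax_0+c_m\zeta/2)\,\Gamma_k(a+c_md).$$
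For $n<k\le K$,
$$\Gamma_k(a-d)-\Gamma_k(a+d)\ge2d\eta^2\sum_{j=1}^nj\,(1-\eta(a+d))^{j-1}\ge\tfrac7{16}d(n\eta)^2\ge\frac{d\tau^2}{40}.$$
For these $k$, the average is at least $x_0-2\tau b+\zeta d\tau^2/240=x_0+\tau b$.

Each local step is a nondecreasing map, so the same bound holds from any starting point above $x_0$. By induction over rounds, $\bar x_{t+1}\ge x_0+\tau b$ for every late $t$. Thus $\mathrm{Err}\gtrsim a(x_0+\tau b)^2$.

If $a=\max\{\lambda,\beta/B\}$, then $x_0=b/a$ and $\mathrm{Err}\gtrsim\min\{\beta^2/\lambda,\beta B\}$. Otherwise $a<\beta/B$, so $x_0\gtrsim B$. In that case $a=L/8$ gives $\mathrm{Err}\gtrsim LB^2$, and $a=1/\tau$ gives $\mathrm{Err}\gtrsim x_0b\gtrsim\beta B$.

**The $\beta$ term when $\tau\zeta<\sqrt v$.** Here unbiased noise steers each client toward points where its own $h_m'$ is most negative. Choose a large absolute constant $C_2$ and then a small one $\varepsilon$, and put
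$$q=\min\{1,C_2\eta/\tau\},\qquad \ell=\eta\sigma/\sqrt q\ge\sqrt{v/C_2},\qquad b=\varepsilon\beta.$$
Take $f=\lambda x^2/2$, $x_0=0$ and $h_m'(x)=-c_mb\cos(2\pi x/\ell)$. Since $\beta\le\delta\sqrt{2v}$, a small $\varepsilon$ ensures $|h_m''|\le\delta/4\le L/2$.

For an active client, the minimizers of $h_m'$ form a grid of spacing $\ell$. Let $y\in[0,1)$ be the fractional position of $x$ in its grid cell, and set $Z_m(x)=y(1-y)$. This function is $1/\ell$-Lipschitz and at most $1/4$. Moreover,
$$h_m'(x)=-b\cos(2\pi y)\le-b+8bZ_m(x). \tag{13}$$

The noise is a partial stochastic rounding. Let $y$ be the fractional position of $x-\eta f_m'(x)$, and set $\xi=\sigma(y-I)$ with $I\sim\mathrm{Bernoulli}(y)$. This noise is centered and bounded by $\sigma$. It moves $y$ to $y+\sqrt q(I-y)\in[0,1]$, which multiplies $Z_m$ by $1-q$ in expectation. A leftover client has no noise. Only finitely many points are reachable in $T$ steps, so interpolation by disjoint bump functions realizes this noise as the derivative of a smooth random loss.

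Let $X^2=\frac1T\sum_t\mathbb E\bar x_t^2$, so that $\mathrm{Err}=\lambda X^2/2$. We show $X\gtrsim\beta/\lambda$, and may assume $X\le\beta/\lambda$. Let $Z_t$ and $g_t$ be the averages of $\mathbb EZ_m(x_t^m)$ and $\mathbb E|f_m'(x_t^m)|$ over active clients. Lemma 4, together with $\tau\beta\le\sqrt v$ and $s^2\le2v$, gives
$$\frac\tau T\sum_tg_t\le\tau b+\tfrac32\lambda\tau(X+\sqrt6\,s)\le8\sqrt v.$$

If $K\nmid t+1$, then $Z_{t+1}\le(1-q)(Z_t+\eta g_t/\ell)$. Sum this within each round and use $(1-q)/q\le\tau/(C_2\eta)\le K/C_2$. We obtain
$$\frac1T\sum_{t<T,\;K\nmid t}Z_t\le\frac1{4C_2}+\frac{8\sqrt v}{C_2\ell}\le\frac9{\sqrt{C_2}}.$$
The drift $b_t=-\frac1M\sum_m\mathbb Eh_m'(x_t^m)$ vanishes when $K\mid t$. Otherwise, by (13), it is at least $\alpha b(1-8Z_t)$. Lemma 9 now gives
$$2\lambda X\ge\alpha b\big(1/10-72/\sqrt{C_2}\big)\gtrsim\beta.$$
Hence $\mathrm{Err}\gtrsim\beta^2/\lambda$.

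**The term $J_p$.** By Lemma 6, we may assume $G>1$ and $p<7/3$. Use the instance of Lemma 10, started at $0$, with
$$A=\max\Big\{\sigma,\frac{2G^2}{\eta H\tau}\Big\},\qquad q=\Big(\frac\sigma A\Big)^p,\qquad \kappa=\frac G{2\tau}\le\frac L2,\qquad \rho=\frac{\eta A}G.$$
It is $L$-smooth, its Hessian has Lipschitz constant $3\kappa/\rho\le H$, and its noise has $p$-th moment $\sigma^p$. The first two conditions of Lemma 10 follow from $n\eta\le\tau/2$.

If $Mnq\le1/2$, then Lemma 10 gives, for every late $t$,
$$\mathbb Ef(\bar x_t)\gtrsim Mnq\,\kappa\Big(\frac{\eta A}M\Big)^2\gtrsim\frac{\eta\sigma^2G}M\Big(\frac\sigma A\Big)^{p-2}\gtrsim J_p.$$

If $Mnq>1/2$, then $v\ge2nq(\eta A)^2\ge(\eta A)^2/M$. Since $H\ge2G^2/(\tau\eta A)$,
$$H^2s^4/\lambda\ge\tau H^2v^2\ge4G^4\eta\sigma^2/M\ge J_p.$$
Lemma 6 then gives $J_p\le Q$, and we have already shown $W_p(\eta)\gtrsim Q$. ∎

### A.3. Proof of Corollary 2

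For $p\ge7/3$, drop $J_p$ using Lemma 6. For smaller $p$, write
$$J_p=\frac{\eta\sigma^2}M\min\{G,\ G^{5-2p}(\eta\sigma H\tau)^{p-2}\}.$$
Then every term of (1) except the first is continuous and nondecreasing in $\eta>0$. So is $\beta$, while $\lambda$ is nonincreasing.

**(a)** A gradient step on $f$ is nonexpansive, so $(\mathbb E\|\bar x_t-x^\star\|^2)^{1/2}\le B+\eta T(\zeta+\sigma)$. Letting $\eta\to0$ shows $W_p^\star\le LB^2$. With Theorem 1, this gives the upper bound.

For the lower bound, (11) handles $\eta<8/(LT)$, and Theorem 1 handles $\beta\le\lambda B$. Suppose instead that $\beta(\eta)>\lambda(\eta)B$. Theorem 1 gives
$$W_p(\eta)\gtrsim\min\{\beta B,LB^2\}+\eta\sigma^2/M+Q+J_p.$$
If $\beta>\lambda B$ also holds at the step size $8/(LT)$, where $\lambda=L/8$, then the right side is $\gtrsim LB^2$. Otherwise, $\beta=\lambda B$ at some $\eta'\in[8/(LT),\eta)$. At $\eta'$, the first and third terms of (1) are at most $\beta(\eta')B\le\beta(\eta)B$. Monotonicity of the other terms gives $W_p(\eta)\gtrsim\min\{LB^2,U_p(\eta')\}$.

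**(b) and (c)** For each nonzero nondecreasing term $g$ of (1), let $\eta_g$ solve $g(\eta)=B^2/(\eta T)$. For every $\eta>0$ we have $B^2/(\eta T)+g(\eta)\ge g(\eta_g)$.

Conversely, let $\eta$ be the smallest of $1/(6L)$ and the $\eta_g$. Then $U_p(\eta)\lesssim LB^2/T+\sum_g g(\eta_g)$. If this $\eta$ is below $8/(LT)$, the sum is already $\gtrsim LB^2$. Part (a) therefore gives
$$W_p^\star\asymp\min\Big\{LB^2,\ \frac{LB^2}T+\sum_g g(\eta_g)\Big\}. \tag{14}$$
For a monomial $g=c(\eta K)^j$, the value $g(\eta_g)$ is $c^{1/(j+1)}(B^2/R)^{j/(j+1)}$. For a minimum of monomials, it is the minimum of these values.

If $\mu=0$, then $\tau=\eta K$, $s=\tau\nu$ and $1/\lambda=\tau R$. Also
$$J_2\asymp\eta\sigma^2/M+\min\{\eta\sigma^2,L\eta^2K\sigma^2/M\}.$$
Substituting into (14) gives (3).

If $\mu>0$, the inequalities $\tau\le\eta K$, $s\le\eta K\nu$ and $\lambda\ge\mu$ give (2). The monomials $\delta^2(\eta K\nu)^2/\mu$ and $H^2(\eta K\nu)^4/\mu$, when nonzero, cross $B^2/(\eta T)$ at $\eta K\propto R^{-1/3}$ and $\eta K\propto R^{-1/5}$. If $\zeta>0$ and $R\ge R_0$, then at these points $\tau=\eta K$, $\lambda=\mu$, $\beta=\delta s$ and $Q=H^2s^4/\mu$. The two drift terms of (2) are thus exact crossing values.

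Finally, $\sigma/\sqrt{MT}\le\nu/\sqrt R$. So for $p\ge7/3$ and $R_0$ large enough, the cap $LB^2$ in (14) is inactive, and the reverse inequality follows. ∎

### A.4. Proof of Theorem 3

**(a)** Here $\sqrt T=8MR$. Choose $A\ge\max\{\sqrt{MK},2K/H\}$ and put $\rho=A/K$. Give every client the function
$$f(w,u)=\frac{w^2}{2K}+\frac{\rho^2}2\psi\Big(\frac{|w|}\rho\Big)+\frac{u^2}{4\sqrt T},$$
and start at $(0,1)$. Let the noise be $(\pm A,0)$ with probability $1/(2A^2)$ each, and zero otherwise. Then $f$ is 1-smooth and $(1/K)$-strongly convex, with $f^\star=0$. Its Hessian has Lipschitz constant $3/(2\rho)\le H$, and the noise has variance one.

If $\eta\le1/\sqrt T$, then $u_t\ge1-t/(2T)\ge1/2$ for all $t\le T$. Hence $f(\bar x_t)\ge1/(16\sqrt T)$.

If $\eta>1/\sqrt T$, apply Lemma 10 to the coordinate $w$, with $n=K/2$, $\kappa=1/2$ and $q=1/A^2$. All three conditions hold, and $\eta A/(4M)\ge2\rho$. So whenever $t\bmod K\ge K/2$, and also for $t=T$,
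$$\mathbb Ef(\bar x_t)\ge\frac{MK}{8A^2}\cdot\frac{\rho^2}2\psi(2)=\frac{13M}{128K}\ge\frac1{80\sqrt T}.$$
Half of the indices $t<T$ are of this kind, which proves (a).

**(b)** For $p\ge7/3$, bound (4) follows from (3). For $p<7/3$, fix any $R$ and take
$$K=M\ge48,\qquad B=\sigma=1,\qquad L=\sqrt R,\qquad H=\sqrt R/M^2.$$
Each of the three terms in (4) equals $1/(M\sqrt R)$. Write $\theta=\eta L\le1/6$.

If $\theta<8/M$, then (11) gives $M\sqrt R\,W_p(\eta)\gtrsim M$. Otherwise $G=\theta M$ and $\eta\sigma H\tau/G^2=M^{-3}R^{-1/2}$, so Theorem 1 gives
$$M\sqrt R\;W_p(\eta)\gtrsim\frac1\theta+\theta^2M^{7-3p}R^{-(p-2)/2}\ge M^{7/3-p}R^{-(p-2)/6}.$$
Both lower bounds tend to infinity with $M$, uniformly in $\eta$. Hence (4) fails. ∎
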